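# Zero Forcing with Limited Cooperation: An Inverse-Square Law under Per-Antenna Power Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how far each user's data must travel for a distributed transmitter to approach the optimal zero forcing precoder. The channel is assumed to have finite range and to possess some generalized inverse of finite range. Under a total power constraint, sharing data within distance r approaches the pseudo-inverse exponentially fast, at a rate set by a condition number. We prove that this fails under per-antenna constraints. There, the worst-case relative power loss is (1+o(1))(πξ/2r)², where ξ is a coupling length of the channel. A cosine taper achieves this in networks of any size and shape, and on suitable line networks no zero forcing precoder does better. Polynomial losses also occur, for both fairness and throughput, in homogeneous networks. For prescribed target powers, we then restrict the knowledge of the channel and the targets to distance R. The worst-case loss remains of order 1/R² in Euclidean layouts, while in general layouts a squared logarithm of the number of antennas enters and cannot be removed.**

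***Index Terms*— Zero forcing precoding, generalized inverses, per-antenna constraints, limited cooperation, local algorithms.**

## I. Introduction

Joint transmission from separated antennas removes interference in a cellular downlink, but it requires data and channel information to be carried across the network. Since this exchange is expensive, it is important to know how quickly a design confined to a distance $r$ approaches the fully cooperative one.

For zero forcing (ZF), the fully cooperative design was found by Wiesel, Eldar and Shamai [1]. They showed that the pseudo-inverse is optimal under a total power constraint and that other generalized inverses can be better under per-antenna constraints. They computed the best ones for fairness and throughput by convex programming. Later work treats multi-antenna receivers [2] and regularized precoders [3]. A main motivation in [1] is cooperation among distant transmitters. Yet its optimal precoders may send every symbol through every antenna.

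Limited cooperation has been studied through rate bounds for the one-dimensional Wyner model [4], clustered designs [5], [6], large-array limits [7] and degrees of freedom [8]. A recurring finding is that small clusters recover most of the gain. For the pseudo-inverse this agrees with the exponential decay of inverses of well-conditioned band matrices [9]. Related decay results hold for some strongly convex network problems [10]. To our knowledge, the rate of convergence for the optimal generalized inverses of [1] has not been determined.

We determine its worst case for finite-range channels that have a finite-range generalized inverse. For fixed channel parameters, a relative power loss $\epsilon$ requires a distance of only $O(\log(1/\epsilon))$ under a total power constraint. Under per-antenna constraints, a distance asymptotic to $\pi\xi/(2\sqrt\epsilon)$ is always sufficient and sometimes necessary. The obstruction is that antennas near a user may have no power left to cancel its interference. The cancellation must then be relayed outward and absorbed gradually.

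Our tapers follow the idea of IMS localization for Schrödinger operators [11]. The designs with local knowledge average the solutions of local problems, as done for linear programs in [12], [13]. The averaging in [13] gives a ratio of $1+O(1/R)$ for max-min linear programs on grids. For ZF we introduce signed weights that remove the first-order error. Our lower bound for general layouts adapts the comparison of trees with graphs of large girth used in [12], [13].

Sections II and III set up the model. Section IV treats the total power constraint, and Section V contains the main results. Three proofs are deferred to the appendices.

Matrices and vectors are real and written in boldface. We write $\|\cdot\|$ for the Euclidean or spectral norm, $(\cdot)^\dagger$ for the pseudo-inverse, $\circ$ for the entrywise product and $\mathbf e_k$ for a coordinate vector. Logarithms are natural.

## II. Problem formulation

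A transmitter with $N$ antennas serves $K$ single-antenna users through a $K\times N$ channel $\mathbf H$ with unit noise variance. It applies a precoder $\mathbf T$ to uncorrelated unit-power symbols. Column $k$ of $\mathbf T$ is the *beam* of user $k$. The precoder is ZF with target powers $\mathbf q\ge\mathbf 0$ if

$$\mathbf{HT}=\mathbf D,\qquad \mathbf D=\mathrm{diag}\{\sqrt{\mathbf q}\}. \tag{1}$$

The total power constraint is $\mathrm{Tr}\{\mathbf{TT}^T\}\le P$. The per-antenna constraints are

$$p(\mathbf T):=\max_n\sum_kT_{nk}^2\le \rho,\qquad \rho=P/N. \tag{2}$$

As in [1], the fairness is $\min_kq_k$ and the throughput is $\sum_k\log(1+q_k)$.

Users and antennas, jointly called nodes, occupy points of a metric space with distance $d$. Several nodes may share a point. A matrix indexed by nodes has *range* $r$ if its entries vanish whenever the two indices are more than $r$ apart. Thus a precoder of range $r$ needs each symbol only within distance $r$ of its user. Define

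$$p_r(\mathbf q)=\min\{p(\mathbf T):\ \mathbf{HT}=\mathbf D,\ \mathbf T\text{ has range }r\}. \tag{3}$$

Full cooperation corresponds to $r=\infty$.

Suppose that $p_r\le\lambda p_\infty$ for all targets. Then every $\mathbf q$ feasible with full cooperation yields a feasible $\mathbf q/\lambda$ with range $r$. The fairness drops by at most a factor $\lambda$, and the throughput by at most $\log\lambda$ per user.

## III. Local generalized inverses

Unless stated otherwise, we make the following assumption.

*Assumption:* $\mathbf H$ has range 1, and there is a matrix $\mathbf B$ of range 1 with $\mathbf{HB}=\mathbf I$.

The value 1 only fixes the unit of length. The first condition is the usual idealization of Wyner-type models. The second says that some short-range ZF precoder serves all users, however inefficiently. It holds, for example, if every user hears a base station whose channel to its listeners has full row rank.

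The projection $\mathbf Q=\mathbf{BH}$ has range 2. Our bounds use the parameters

$$\kappa=\|\mathbf B\|\|\mathbf H\|,\qquad \beta=\max_n\sum_m|Q_{nm}|,\qquad \xi=\max_n\sum_m|Q_{nm}|\,d(n,m). \tag{4}$$

We call $\xi$ the *coupling length*. Since $\mathbf Q$ is a nonzero projection, $\beta\ge1$. All three parameters are bounded independently of the network size if $\mathbf H$ and $\mathbf B$ have bounded entries and unit balls contain boundedly many nodes.

Any $N\times K$ matrix $\mathbf X$ can be repaired into a solution of (1), namely

$$\mathbf T'=\mathbf X+\mathbf{BD}-\mathbf{QX}. \tag{5}$$

This increases the range by at most 2.

## IV. Total power constraint

The benchmark follows from the polynomial approximation method of [9].

*Theorem 1:* For every integer $m\ge1$ there is a generalized inverse $\mathbf G$ of range $2m+1$ such that, for all $k$,

$$\|\mathbf{Ge}_k\|^2\le\left[1+4\kappa^2\left(\frac{\kappa-1}{\kappa+1}\right)^{2m}\right]\|\mathbf H^\dagger\mathbf e_k\|^2. \tag{6}$$

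*Proof:* The spectrum of $\mathbf S=\mathbf{HH}^T$ lies in $[\|\mathbf B\|^{-2},\|\mathbf H\|^2]$. A scaled Chebyshev polynomial $f$ of degree $m$ has $f(0)=1$ and $|f|\le2((\kappa-1)/(\kappa+1))^m$ on this interval. Put

$$\mathbf G=\mathbf H^\dagger(\mathbf I-f(\mathbf S))+\mathbf Bf(\mathbf S).$$

Then $\mathbf{HG}=\mathbf I$. The first term is $\mathbf H^T$ times a polynomial of degree $m-1$ in $\mathbf S$, so $\mathbf G$ has range $2m+1$. Also,

$$\mathbf G=\mathbf H^\dagger+(\mathbf I-\mathbf H^\dagger\mathbf H)\mathbf Bf(\mathbf S),$$

and these two terms have orthogonal column spaces. Now use $\|\mathbf H^\dagger\mathbf e_k\|\ge1/\|\mathbf H\|$. ■

The pseudo-inverse minimizes the total power for every $\mathbf q$ [1]. Hence (6) bounds the loss for all targets.

## V. Per-antenna power constraints

### A. An upper bound for every network

We multiply each beam by a function of the distance from its user and then apply (5). The function is chosen to vary quickly only where it has already released some power.

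*Lemma 1:* For $r\ge6$ there is a function $\phi:[0,\infty)\to[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[r-2,\infty)$, such that

$$|\phi(x)-\phi(y)|\le\left(a\sqrt{1-\phi(x)^2}+b\right)|x-y|\quad\text{if }|x-y|\le2. \tag{7}$$

Here $a=\frac{\pi}{2r}(1+O(r^{-1/2}))$ and $b=O(r^{-3})$ depend only on $r$.

*Proof:* This is proved in Appendix I. ■

*Theorem 2:* For all $r\ge6$ and all $\mathbf q$, we have $p_r(\mathbf q)\le\lambda_r(\xi)\,p_\infty(\mathbf q)$, where

$$\lambda_r(\xi):=\left(\sqrt{1+a^2\xi^2}+b\xi\right)^2=1+\left(\frac{\pi\xi}{2r}\right)^2+O\!\left(\frac{\xi+\xi^2}{r^{5/2}}\right). \tag{8}$$

The implied constant is absolute.

*Proof:* Let $\mathbf T$ attain $p=p_\infty(\mathbf q)$. Put $\phi_{nk}=\phi(d(n,k))$ and $X_{nk}=\phi_{nk}T_{nk}$. The precoder $\mathbf T'$ in (5) is ZF and has range $r$.

We have $\mathbf{BD}=\mathbf{QT}$. The entry $(n,k)$ of this matrix vanishes unless $d(n,k)\le1$, in which case $\phi_{nk}=1$. Therefore $[\mathbf{BD}]_{nk}=\phi_{nk}[\mathbf{QT}]_{nk}$ for all $n,k$, and

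$$T'_{nk}=\phi_{nk}T_{nk}+\sum_mQ_{nm}(\phi_{nk}-\phi_{mk})T_{mk}. \tag{9}$$

Define $V_{nk}=\sum_m|Q_{nm}|\,d(n,m)\,|T_{mk}|$. By the triangle inequality, every row of $\mathbf V$ has norm at most $\xi\sqrt p$. Whenever $Q_{nm}\ne0$, we have $|d(n,k)-d(m,k)|\le d(n,m)\le2$. Thus (7) and the Cauchy–Schwarz inequality give

$$|T'_{nk}|\le\phi_{nk}|T_{nk}|+\sqrt{1-\phi_{nk}^2}\;aV_{nk}+bV_{nk}\le\sqrt{T_{nk}^2+a^2V_{nk}^2}+bV_{nk}. \tag{10}$$

Taking the Euclidean norm over $k$ yields $p(\mathbf T')\le\lambda_r(\xi)p$. The expansion in (8) follows from Lemma 1. ■

If some interference is allowed, the matrix $\mathbf B$ is unnecessary. This covers regularized precoders as well.

*Proposition 1:* Assume only that $\mathbf H$ has range 1, and let $\zeta=\max_j\sum_m|H_{jm}|d(j,m)$. Let $\mathbf T$ be any linear precoder satisfying (2), and let $r\ge6$. Some precoder of range $r$ satisfies (2) and lowers each signal-to-interference-plus-noise ratio by at most the factor $\lambda_r(\zeta\sqrt\rho)$.

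*Proof:* Use the tapered matrix $\mathbf X$ itself. No antenna power increases, and $[\mathbf{HX}]_{jj}=[\mathbf{HT}]_{jj}$. With $\phi_{jk}=\phi(d(j,k))$,

$$[\mathbf{HX}]_{jk}=\phi_{jk}[\mathbf{HT}]_{jk}+\sum_mH_{jm}(\phi_{mk}-\phi_{jk})T_{mk}.$$

Let $I$ and $I'$ be the old and new interference powers at user $j$. The argument of (10) gives $\sqrt{I'}\le\sqrt{I+a^2\zeta^2\rho}+b\zeta\sqrt\rho$. Consequently $1+I'\le\lambda_r(\zeta\sqrt\rho)(1+I)$. ■

### B. A matching lower bound

Neither the exponent nor the leading constant in Theorem 2 can be improved, even by redesigning all the beams.

*Theorem 3:* For every $\xi>0$ and every integer $r\ge2$, there are a network on a line with coupling length $\xi$ and targets $\mathbf q\neq\mathbf 0$ such that

$$\frac{p_r(\mathbf q)}{p_\infty(\mathbf q)}\ge1+\left(\frac{\pi\xi}{2r+2\xi+1}\right)^2. \tag{11}$$

Each user hears at most four antennas, and $\kappa$ and $\beta$ are bounded in terms of $\xi$ alone.

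*Proof:* Let $j=\lfloor\xi\rfloor$ and

$$\gamma=\frac{\pi}{4(r+j)+2},\qquad\eta=2\xi\tan\gamma,\qquad\theta_i=2(i+j)\gamma.$$

For $1\le i\le r$, put $s_i=\eta\cot\theta_i$ and $g_i^\pm=\xi\pm s_i/2$. Here $\theta_i<\pi/2$, and convexity gives $\tan\theta_i\ge2(j+1)\tan\gamma$. Hence $0<s_i\le\xi/(j+1)<1$ and $\xi/2\le g_i^\pm\le3\xi/2$.

We name nodes by their signals. Place antennas $x_i$ at $i-\frac12$ for $1\le i\le r+1$. At each integer $1\le i\le r$, place antennas $u_i,v_i$ and users $y_i,z_i$. Place one more user $y_0$ at the origin. The noiseless channel is

$$y_0=x_1,\qquad y_i=\frac{u_i+v_i}2-g_i^+x_i+g_i^-x_{i+1},\qquad z_i=\frac{u_i-v_i}2. \tag{12}$$

A right inverse $\mathbf B$ of range 1 sets $x_1=y_0$ and all other $x_i$ to zero. It sets $u_i=y_i+z_i$ and $v_i=y_i-z_i$, and then adds $g_1^+y_0$ to $u_1$ and $v_1$.

For $i\ge2$, the rows $u_i$ and $v_i$ of $\mathbf Q$ have just two off-diagonal entries, $-g_i^+$ and $g_i^-$, both at distance $\frac12$. For $i=1$ only the second is present, and the remaining rows have none. The coupling length is therefore $(g_i^++g_i^-)/2=\xi$. The absolute row and column sums of $\mathbf H$ and $\mathbf B$ are $O(1+\xi)$, which bounds $\kappa$ and $\beta$.

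Give $y_0$ the target 1, each $z_i$ the target $1-s_i^2$, and the other users the target 0. With full cooperation, serve $y_0$ by $x_i=1$ and $u_i=v_i=s_i$ for all $i$. Serve $z_i$ by $u_i=-v_i=\sqrt{1-s_i^2}$. Every antenna has power 1, so $p_\infty(\mathbf q)\le1$.

Now take any ZF precoder $\mathbf T$ of range $r$, and let $x_i$ denote the entries in the beam of $y_0$. Then $x_1=1$ and $x_{r+1}=0$. Apply the identity

$$\frac{u^2+v^2}2=\left(\frac{u+v}2\right)^2+\left(\frac{u-v}2\right)^2 \tag{13}$$

to the beams of $y_0$ and $z_i$. It shows that

$$p(\mathbf T)\ge(g_i^+x_i-g_i^-x_{i+1})^2+1-s_i^2.$$

If $p(\mathbf T)<1+\eta^2$, it follows that

$$g_i^+x_i-g_i^-x_{i+1}<\sqrt{s_i^2+\eta^2}=\eta/\sin\theta_i,\qquad1\le i\le r. \tag{14}$$

Compare this with the sequence $c_i=\cos(\theta_i-\gamma)/\cos\gamma$. It satisfies $c_1\le1$, $c_{r+1}=0$ and

$$g_i^+c_i-g_i^-c_{i+1}=\eta\sin\theta_i+s_i\cos\theta_i=\eta/\sin\theta_i. \tag{15}$$

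Subtracting gives $g_i^-(x_{i+1}-c_{i+1})>g_i^+(x_i-c_i)$. Since $x_1\ge c_1$, induction yields $x_{r+1}>0$, a contradiction. Thus $p_r(\mathbf q)\ge1+\eta^2$, and (11) follows from $\tan\gamma\ge\gamma$. ■

Together, Theorems 2 and 3 give

$$\lim_{r\to\infty}r^2\,\sup\left(\frac{p_r(\mathbf q)}{p_\infty(\mathbf q)}-1\right)=\frac{\pi^2\xi^2}{4}, \tag{16}$$

where the supremum is over all networks of coupling length at most $\xi$ and all $\mathbf q\ne\mathbf 0$.

The zero targets are inessential. Raising them slightly does not decrease $p_r$ and increases $p_\infty$ arbitrarily little. We may then divide row $k$ of $\mathbf H$ by $\sqrt{q_k}$ and multiply column $k$ of $\mathbf B$ by the same number. This preserves $\mathbf Q$ and makes all targets equal, although it enlarges $\kappa$. Hence (16) is also the exact worst-case loss in fairness.

### C. Fairness and throughput in homogeneous networks

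The last example uses tuned gains and very unequal users. Polynomial losses occur without either feature.

*Theorem 4:* Let $\nu\in\{2,3\}$, let $r\ge1$ and $L\ge4r+2$ be integers, and put $M=(2r+1)^\nu$. There is a translation-invariant network on the torus $\mathbb Z_L^\nu$ such that, for every $\rho>0$:

- the optimal ZF fairness exceeds the best one of range $r$ by a factor of at least $1+\frac1{2M}$;
- the optimal ZF throughput exceeds the best one of range $r$ by at least $\frac{\rho}{4M(1+\rho)}$ per user.

The network has $\kappa^2\le1+16\log L$ if $\nu=2$, and $\kappa\le5$ if $\nu=3$.

*Proof:* Each site has antennas $u,v,w$ and users $y^+,y^-,z$. Each edge has an antenna $x$ at its midpoint. Let $\mathbf A$ be the oriented site-edge incidence matrix. Set $g^2=\log L$ if $\nu=2$ and $g=1$ if $\nu=3$. The channel is

$$\mathbf y^\pm=\frac{\mathbf w\pm\mathbf f}{\sqrt2},\qquad\mathbf z=\frac{\mathbf u-\mathbf v}2,\qquad\text{where }\ \mathbf f=\frac{\mathbf u+\mathbf v}2+g\mathbf{Ax}. \tag{17}$$

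Inverting at each site with $\mathbf x=\mathbf 0$ gives $\|\mathbf B\|^2=2$. Since $\|\mathbf H\|^2\le\frac12+4\nu g^2$, the bounds on $\kappa$ follow.

Consider a feasible precoder of range $r$. Let $q_y$ and $q_z$ be the mean targets of the $y$ and $z$ users. The beam of $y_k^\pm$ with target $q$ has $\mathbf w=\pm\mathbf f=\sqrt{q/2}\,\mathbf e_k$. Because $\mathbf 1^T\mathbf A=\mathbf 0$, the entries of $(\mathbf u+\mathbf v)/2$ sum to $\pm\sqrt{q/2}$. At most $M$ of them are nonzero, so their squares sum to at least $q/(2M)$. Averaging the antenna powers and using (13), we obtain

$$q_y\le\rho,\qquad q_z+q_y/M\le\rho. \tag{18}$$

With full cooperation, give all $y$ users the target $q_y$ and all $z$ users the target $q_z$. Serve $z_k$ by $\mathbf u=-\mathbf v=\sqrt{q_z}\,\mathbf e_k$. Serve $y_k^\pm$ by $\sqrt{q_y/2}$ times the beam

$$\mathbf w=\mathbf e_k,\qquad\mathbf u=\mathbf v=\pm L^{-\nu}\mathbf 1,\qquad\mathbf x=\pm g^{-1}\mathbf A^\dagger\mathbf e_k.$$

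This is ZF because $\mathbf{AA}^\dagger\mathbf e_k=\mathbf e_k-L^{-\nu}\mathbf 1$. By symmetry, each edge antenna has power $q_yE/(\nu g^2)$, where $E=L^{-\nu}\mathrm{Tr}\{(\mathbf{AA}^T)^\dagger\}$.

We bound $E$ by the standard lattice Green's function estimate. The eigenvalues of $\mathbf{AA}^T$ are indexed by integer vectors $\mathbf j\in(-L/2,L/2]^\nu$ and satisfy

$$\sum_i4\sin^2(\pi j_i/L)\ge16\|\mathbf j\|_\infty^2/L^2.$$

There are at most $8t$ vectors with $\|\mathbf j\|_\infty=t$ if $\nu=2$, and at most $26t^2$ if $\nu=3$. Summing over $1\le t\le L/2$ gives $E\le g^2$ in both cases. Full cooperation therefore achieves every pair with

$$q_y\le\rho,\qquad q_z+q_yL^{-\nu}\le\rho. \tag{19}$$

Note that $L^{-\nu}\le1/(4M)$. By (18) and (19), the fairness ratio is at least $(1+1/M)/(1+L^{-\nu})\ge1+1/(2M)$.

By concavity and (18), the throughput per site with range $r$ is at most $2\log(1+q_y)+\log(1+\rho-q_y/M)$. This increases on $0\le q_y\le\rho$. Comparing with (19) at $q_y=\rho$, the loss per site is at least

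$$\log\frac{1+\rho-\rho L^{-\nu}}{1+\rho-\rho/M}\ge\frac{3\rho}{4M(1+\rho)}.$$

Each site has three users, which gives the claim. ■

For $\nu=2$ and $L=4r+2$, both losses are $\Omega(r^{-2})$ at fixed $\rho$. On the same channel, Theorem 1 bounds the loss under a total power constraint by $\exp(-\Omega(r/\sqrt{\log r}))$.

### D. Local channel knowledge

The taper of Theorem 2 starts from a centrally computed precoder. We now remove the central computation when the targets are prescribed.

A *design of horizon* $R$ is a deterministic rule that returns a ZF precoder of range $R$ for the given targets. Its row $n$ may depend on the positions of all nodes, but only on those entries of $\mathbf H$, $\mathbf B$ and $\mathbf q$ whose indices lie within distance $R$ of $n$. For fairness one takes $\mathbf q=\mathbf 1$, and only the final common scale factor must be agreed globally.

*Theorem 5:* For every $R>4$ there is a design of horizon $R$ whose output satisfies

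$$p(\mathbf T')\le(1+48\beta^2h^2)^2\,p_\infty(\mathbf q). \tag{20}$$

For nodes in Euclidean space $\mathbb R^\nu$, one may take $h=2\pi\sqrt\nu/(R-4)$. For any layout, one may take $h=16\log(8N)/(R-4)$.

*Proof:* The design is constructed in Appendix II. ■

By Theorem 3, the order $R^{-2}$ is optimal in Euclidean layouts. The logarithm is needed in general, even for orthogonal user channels.

*Theorem 6:* Let $t,\ell\ge1$ be integers and $R=t\ell$. There is a network with a graph metric, with $\kappa=1$, $\beta\le4$ and $N\le12\ell\,9^t$, on which every design of horizon $R$ has

$$p(\mathbf T')\ge\left(1+\frac{t^2}{16R^2}\right)p_\infty(\mathbf q) \tag{21}$$

for some nonzero $\mathbf q\in\{0,1\}^K$. If $\ell\le9^t$, the relative loss is at least $(\log N)^2/(800R^2)$.

*Proof:* The network is given in Appendix III. ■

## VI. Conclusion

The optimal generalized inverses of [1] can be localized, but in the worst case far more slowly than the pseudo-inverse. For finite-range channels with a finite-range generalized inverse, the worst-case cost of sharing data within distance $r$ is asymptotically $(\pi\xi/2r)^2$. For prescribed targets in Euclidean layouts, the same order in $r$ is achievable from local information.

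Several questions remain. Our planar homogeneous example has a slowly growing condition number, and we have not determined the rate for planar networks with equal targets and fixed $\kappa$. We also leave open the sharp constant for throughput and the case of path loss with unbounded range.

## Appendix I
## Proof of Lemma 1

Let $s=\sqrt r\le r-3$ and $\omega=\pi/(2r-6-s)$. Define a continuous function $\psi$ by $\psi=0$ on $[0,1]$ and

$$\psi'(x)=\omega\min\{(x-1)/s,\,1\},\qquad x\ge1.$$

Then $\psi(r-2)=\pi/2$. Put $\bar\psi=\min\{\psi,\pi/2\}$, $\phi=\cos\bar\psi$ and $\sigma=\sin\bar\psi$.

On $[0,1+s]$ we have $(\psi')^2=2\omega\bar\psi/s$. Beyond this interval the left side is constant and the right side is nondecreasing. Since $\bar\psi\le\pi\sigma/2$, we get $(\psi')^2\le\pi\omega\sigma/s$ everywhere.

Fix $x$, and let $m$ be the maximum of $\psi'$ within distance 2 of $x$. Then $m\le\omega$ and $m\le\psi'(x)+2\omega/s$. Almost everywhere on that interval,

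$$|\phi'|\le m(\sigma(x)+2m)\le\omega\sigma(x)+4\psi'(x)^2+16\omega^2/s^2.$$

Integration proves (7) with $a=\omega(1+4\pi/s)$ and $b=16\omega^2/s^2$. ■

## Appendix II
## Proof of Theorem 5

*Step 1: Overlapping clusters.* Let $\Delta=R-4$. We assign to each node $x$ a nonnegative unit vector $\boldsymbol\chi(x)=(\chi_c(x))_c$ such that

- each cluster $U_c=\{x:\chi_c(x)\ne0\}$ has diameter at most $\Delta$;
- $\|\boldsymbol\chi(x)-\boldsymbol\chi(y)\|\le h$ whenever $d(x,y)\le2$.

In $\mathbb R^\nu$, let $\ell=\Delta/(2\sqrt\nu)$. For $c\in\mathbb Z^\nu$, put

$$\chi_c(x)=\prod_i\cos\left(\tfrac\pi2(x_i/\ell-c_i)\right)\quad\text{if }\|x/\ell-c\|_\infty<1,$$

and put $\chi_c(x)=0$ otherwise. This is a tensor product of unit vectors. Its partial derivatives are orthogonal and have norm $\pi/(2\ell)$, so $h=\pi/\ell$ works.

For a general layout we use exponential weights, in the spirit of [14]. Let $J=K+N\le2N$ and $\eta=\log(4J)/\Delta$. For each node $c$, put

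$$f_c(x)=\max\left\{e^{-\eta d(x,c)}-\frac1{2\sqrt J},\,0\right\},\qquad\boldsymbol\chi(x)=\frac{\mathbf f(x)}{\|\mathbf f(x)\|}.$$

Each $U_c$ lies within distance $\Delta/2$ of $c$, and $\|\mathbf f(x)\|\ge f_x(x)\ge\frac12$. If $d(x,y)\le2$, then

$$\|\mathbf f(x)-\mathbf f(y)\|\le(e^{2\eta}-1)\left(\|\mathbf f(x)\|+\tfrac12\right)\le2(e^{2\eta}-1)\|\mathbf f(x)\|.$$

Hence $\|\boldsymbol\chi(x)-\boldsymbol\chi(y)\|\le\min\{2,4(e^{2\eta}-1)\}\le16\eta$, as needed.

*Step 2: Local problems.* Consider matrices supported on the columns of users in $U_c$ and the rows of antennas within distance 2 of $U_c$. Among these, let $\mathbf T^c$ minimize $p(\cdot)$ subject to

$$[\mathbf{HT}^c]_{jk}=D_{jk}\quad\text{for all }k\in U_c\text{ and all }j\text{ within distance 1 of }U_c.$$

Break ties by least Frobenius norm. The restriction of a global optimum is feasible, so $p(\mathbf T^c)\le p:=p_\infty(\mathbf q)$. Also,

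$$[\mathbf{QT}^c]_{nk}=[\mathbf{BD}]_{nk}\,1\{k\in U_c\}\qquad\text{for }n\in U_c. \tag{22}$$

Write $\boldsymbol\tau_{mk}=(T^c_{mk})_c$. For every vector $\mathbf v$ that does not depend on $k$,

$$\sum_k\|\mathbf v\circ\boldsymbol\tau_{mk}\|^2\le p\|\mathbf v\|^2. \tag{23}$$

*Step 3: Combining the solutions.* For a user $k$ and an antenna $n$, let

$$\mathbf a=\boldsymbol\chi(k),\quad\mathbf b=\boldsymbol\chi(n),\quad s=\mathbf a^T\mathbf b,\quad\sigma=\sqrt{1-s^2},\quad\mathbf w=s(2s\mathbf a-\mathbf b).$$

Then $0\le s\le1$ and $\|\mathbf w\|=s$. Set

$$X_{nk}=(\mathbf b\circ\mathbf w)^T\boldsymbol\tau_{nk}, \tag{24}$$

and define $\mathbf T'$ by (5). Row $n$ of $\mathbf X$ involves only clusters containing $n$. Thus $\mathbf X$ has range $\Delta$, and $\mathbf T'$ is a design of horizon $\Delta+4=R$.

*Step 4: Variation of the weights.* Let $m$ be an antenna with $d(n,m)\le2$. Mark its quantities with primes and put $\boldsymbol\delta=\mathbf b'-\mathbf b$. Since $\mathbf b^T\boldsymbol\delta=-\|\boldsymbol\delta\|^2/2$ and $\|\mathbf a-s\mathbf b\|=\sigma$,

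$$|s'-s|\le\min\{h,\ h\sigma+h^2/2\}.$$

Let $\mathbf z=2(s+s')\mathbf a-\mathbf b'$, so that $\|\mathbf z\|\le5$. Direct expansion gives $\mathbf w'-\mathbf w=(s'-s)\mathbf z-s\boldsymbol\delta$, and therefore

$$\mathbf b'\circ\mathbf w'-\mathbf b\circ\mathbf w=\boldsymbol\delta\circ(\mathbf w'-s\mathbf b)+(s'-s)\,\mathbf b\circ\mathbf z.$$

We have $\|\mathbf w-s\mathbf b\|=2s\sigma$ and $\|\mathbf w'-\mathbf w\|\le6h$, so $\|\mathbf w'-s\mathbf b\|\le2\sigma+6h$. By Cauchy–Schwarz,

$$\left|(\mathbf b'\circ\mathbf w'-\mathbf b\circ\mathbf w)^T\boldsymbol\tau_{mk}\right|\le(\sigma+3h)\left(2\|\boldsymbol\delta\circ\boldsymbol\tau_{mk}\|+5h\|\mathbf b\circ\boldsymbol\tau_{mk}\|\right). \tag{25}$$

Let $V_{nk}$ be the sum over $m$ of $|Q_{nm}|$ times the last factor in (25). Neither $\mathbf b$ nor $\boldsymbol\delta$ depends on $k$. Hence (23) bounds each row norm of $\mathbf V$ by $7\beta h\sqrt p$.

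*Step 5: The power.* In $[\mathbf{QX}]_{nk}$, replace the weights of each antenna $m$ by those of $n$. By (25), this changes the value by at most $(\sigma+3h)V_{nk}$. By (22), the result is $\mu[\mathbf{BD}]_{nk}$, where

$$\mu=s\Big(2s^2-\sum_{c:\,a_c\ne0}b_c^2\Big).$$

The last sum lies between $s^2$ and 1. Consequently

$$0\le1-\mu\le(1-s)(1+2s+2s^2)\le5(1-s).$$

If $B_{nk}\ne0$, then $1-s\le h^2/2$. Substituting in (5) gives

$$|T'_{nk}|\le s\|\mathbf b\circ\boldsymbol\tau_{nk}\|+\sigma V_{nk}+3hV_{nk}+\tfrac52h^2|[\mathbf{BD}]_{nk}|.$$

Since $s^2+\sigma^2=1$, the first two terms sum to at most $(\|\mathbf b\circ\boldsymbol\tau_{nk}\|^2+V_{nk}^2)^{1/2}$. The rows of $\mathbf{BD}$ have norm at most $\beta\sqrt p$, because $\mathbf{BD}=\mathbf{QT}$ for a global optimum $\mathbf T$. Taking norms over $k$ and using $\beta\ge1$,

$$\sqrt{p(\mathbf T')}\le\left(\sqrt{1+49\beta^2h^2}+\tfrac{47}2\beta h^2\right)\sqrt p\le(1+48\beta^2h^2)\sqrt p.\qquad■$$

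## Appendix III
## Proof of Theorem 6

By the Erdős–Sachs theorem [15], for every $g\ge3$ there is a 4-regular graph with girth at least $g$ and at most $3^g$ vertices. Take a connected one with $g=2t+1$, and replace each edge by a path of $\ell$ unit edges.

Put a user at the midpoint of every unit edge. At a vertex $i$ of degree $d_i\in\{2,4\}$, put $d_i$ antennas. Then $N=2K\le12\ell\,9^t$. Let $(x_{e,i})_{e\ni i}$ be the image of the antenna signals at $i$ under an orthogonal matrix with entries $\pm1/\sqrt{d_i}$. The user on the edge $e=\{i,j\}$ receives

$$y_e=(x_{e,i}+x_{e,j})/2.$$

We have $\mathbf{HH}^T=\mathbf I/2$. The choice $\mathbf B=2\mathbf H^T$ gives $\kappa=1$ and $\beta\le4$.

Run the design with $\mathbf q=\mathbf 1$. Each beam has squared norm at least 2, so some antenna has power at least 1. Let $o$ be its vertex. Now set to zero the targets of all users farther than $R$ from $o$. That antenna sees the same input, so its power is still at least 1.

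The edges with nonzero targets form a tree, because the girth exceeds $2R$. Root this tree at one of the original vertices that it contains. Let $\tau=1/(8\ell^2)$ and $\delta_j=(\ell+j)\tau$ for $0\le j<\ell$. Consider a tree edge whose upper endpoint has depth congruent to $j$ modulo $\ell$. Serve its user with $x_{e,i}=1-\delta_j$ at the upper endpoint, $1+\delta_j$ at the lower endpoint, and all other coordinates zero.

Each antenna at $i$ then has power $d_i^{-1}\sum_ex_{e,i}^2$. For the root, a vertex of degree 2, and any other vertex of degree 4, this is respectively at most

$$(1-\delta_0)^2,\qquad\frac{(1+\delta_j)^2+(1-\delta_{j+1})^2}2,\qquad\frac{(1+\delta_{\ell-1})^2+3(1-\delta_0)^2}4.$$

The terms linear in the $\delta$'s equal $-2\ell\tau$, $-\tau$ and $-(\ell+1)\tau/2$. In each case the quadratic terms total at most $4\ell^2\tau^2=\tau/2$. Hence $p_\infty(\mathbf q)\le1-1/(16\ell^2)$, which proves (21).

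If $\ell\le9^t$, then $N\le972^t$ and so $t\ge(\log N)/7$. This gives the last assertion. ■
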